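\documentclass[onefignum,onetabnum]{siamart220329}
\usepackage{amssymb}
\usepackage{enumitem}

\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}

\title{Operator-Norm Convergence of qHOP and Magnus Methods for the
Schr\"odinger Operator with Coulomb Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the error analysis of interaction-picture Magnus methods, which
include qHOP ($p=1$) and Magnus-2 ($p=2$), from smooth bounded potentials to
the multi-body Coulomb potential. We consider $n$ particles in $\R^3$, with
or without an isotropic harmonic trap, and exact time integrals. For time
steps $\tau$ below a threshold that is inverse polynomial in $n$, we prove
that the Magnus series converges and that its $p$-term truncation has global
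error $O(\tau^{(p+1)/2})$ in the operator norm. The bound needs no
regularity of the initial data, allows moving nuclei, and is uniform over
Hermite--Galerkin discretizations. For the soft Coulomb potential with fixed
nuclei and softening parameter $0\le\delta\le1$, the error is
$O(\tau^{2p}(\delta+\sqrt\tau)^{1-3p})$. For small $\delta$ and $\tau$ we
prove a matching lower bound, provided that there is at most one nucleus, at
the origin, and that either $p\le2$ or there are at least $p+2$ particles,
all pairs of which interact. For these systems, superconvergence of order
$2p$ begins at $\tau\approx\delta^2$, and the order for the true Coulomb
potential is exactly $(p+1)/2$.
\end{abstract}

\begin{keywords}
Magnus expansion, qHOP, Schr\"odinger equation, Coulomb potential,
superconvergence, Kato smoothing
\end{keywords}

\begin{AMS}
65M15, 65M12, 35Q41, 81Q05, 81P68
\end{AMS}

\section{Introduction}
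\label{sec:intro}

The Magnus expansion has been a source of unitary approximations to the
Schr\"odinger equation $i\partial_t\psi=(A+V)\psi$ since the
1950s~\cite{Magnus,BCOR}. In the interaction picture of $A=-\Delta$, keeping
one term gives the quantum Highly Oscillatory Protocol (qHOP)~\cite{AFL}, and
keeping two gives Magnus-2~\cite{FLS}. If $V$ is smooth with bounded
derivatives, the method with $p$ terms has order $2p$ in the operator
norm~\cite{AFL,FLS,FZ}, which is known as superconvergence. For the Coulomb
potential this theory is silent, because its constants involve maximum norms
of $V$ and its derivatives. Even the classical condition
$\int\|V\|\,dt<\pi$ for convergence of the series~\cite{MoanNiesen,Casas}
fails for every time step.

Liu and Zhang~\cite{LZ} recently tested product-formula approximations of
qHOP and Magnus-2 on multi-body Hamiltonians in up to nine dimensions. They
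replaced $1/|y|$ by the soft potential $(|y|^2+\delta^2)^{-1/2}$, and their
observed rates are irregular unless the time step is small. This raises two
questions about the original methods. Do they converge when $\delta=0$? How
small must the step be, relative to $\delta$, for superconvergence to appear?

In this paper, we address both questions for $n$ particles in $\R^3$ with
$A=-\Delta+\omega^2|\bx|^2$, $\omega\ge0$. Let $Z$ be the sum of the absolute
values of the coupling constants, so that $Z=O(n^2)$ for $n$ electrons and a
total nuclear charge $O(n)$. Assume that the time step $\tau$ satisfies
$(Z^2+\omega)\tau\le c_0$, where $c_0$ is an absolute constant. For every
potential that is dominated termwise by a Coulomb potential, the Magnus
series converges, and the operator-norm error of the $p$-term method up to
time $T$ is at most
\[
  C\bigl(1+(Z^2+\omega)T\bigr)\,\bigl(C_0Z\sqrt\tau\bigr)^{p+1}
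\]
with absolute constants $C,C_0$ (Theorem~\ref{thm:coulomb}). Thus qHOP has
order $1$, Magnus-2 has order $3/2$, and any order can be reached, for all
$L^2$ data. The bound is uniform over Hermite--Galerkin discretizations. For
plane waves with cutoff $K$ on a torus and fixed nuclei, it holds with $Z$
enlarged by a factor $C_\epsilon K^\epsilon$ (Corollary~\ref{cor:galerkin}).

For the soft Coulomb potential with fixed nuclei and $\delta\le1/Z$, we prove
that the error is at most a constant times
\begin{equation}\label{eq:law}
  \frac{\tau^{2p}}{(\delta+\sqrt\tau)^{3p-1}},
\end{equation}
with a constant that is polynomial in $Z$ (Theorem~\ref{thm:soft}). For small
$\delta$ and $\tau$, the error is also at least a constant times
\eqref{eq:law} (Theorem~\ref{thm:lower}). The lower bound is proved for
systems with at most one nucleus, at the origin. It covers all such systems
when $p\le2$, and those with at least $p+2$ particles and all pair
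interactions present for general $p$.

The upper bounds come from a convergence theorem for Magnus methods with
unbounded generators (Theorem~\ref{thm:abstract}). It replaces the norm of
the generator by a square integral in time along each vector. Every Magnus
term beyond the first has a factor $V$ at both ends, and $1/|y|$ is exactly
at the endpoint of Kato's smoothing estimate. As a result, the local errors
do not accumulate, and the global order equals the local order $(p+1)/2$.

In related work, superconvergence after spatial discretization was proved for
smooth potentials in~\cite{BFZ}, and classical Magnus integrators were
analyzed for regular solutions in~\cite{HL}. For Coulomb systems, Trotter
error bounds of order $1/4$ were proved for the hydrogen ground state
in~\cite{BFHL}, and for multi-body data in the operator domain in~\cite{FWS}.
An exponential wave integrator for singular potentials is analyzed
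in~\cite{BWW}. We are not aware of an earlier operator-norm convergence
result for Magnus methods with the Coulomb potential.

Several of our tools are classical. The smoothing estimate goes back
to~\cite{Kato,KatoYajima}, and we use the form that follows
from~\cite{KeelTao}. The construction of the propagator from time-integrated
bounds follows~\cite{Voigt,Yajima}. Space-time estimates have been used to
sum the local errors of other integrators in~\cite{Ignat,ORS}, and local
decay is used for splitting methods in~\cite{Bal}.

Our results concern the Magnus methods with exact time integrals, and they
bound the number of time steps. We make no claim about gate counts or about
the product formulas of~\cite{LZ}.

The paper has the following structure. Section~\ref{sec:abstract} treats
unbounded generators. Section~\ref{sec:coulomb} applies the result to Coulomb
Hamiltonians and their Galerkin discretizations. Section~\ref{sec:soft}
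proves the upper bound \eqref{eq:law}, and Section~\ref{sec:lower} proves the
lower bound. Section~\ref{sec:conclusion} contains concluding remarks.

\section{Magnus methods for unbounded generators}
\label{sec:abstract}

\subsection{The methods}

Let $B(t)$ and $W(t)$, $t\ge0$, be self-adjoint operators on a separable
Hilbert space, with strongly measurable resolvents. We set
$\|W(t)f\|=\infty$ when $f$ is outside the domain of $W(t)$, and likewise for
$B(t)$. Throughout this section we assume $\|B(t)f\|\le\|W(t)f\|$ and
\begin{equation}\label{eq:smoothing}
  |f|_I:=\Bigl(\int_I\|W(t)f\|^2\,dt\Bigr)^{1/2}\le\Lambda\|f\|
\end{equation}
for all $f$ and all intervals $I$ of length at most $T_0$, where
$\Lambda\sqrt{T_0}\le\frac14$. Fix a time step $\tau\le T_0$, and set
\[
  \beta=\Lambda\sqrt\tau\le\tfrac14,\qquad t_j=j\tau,\qquad I_j=[t_j,t_{j+1}].
\]
If $|I|=\tau$, the Cauchy--Schwarz inequality gives
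$\int_I\|B(s)f\|\,ds\le\sqrt\tau\,|f|_I\le\beta\|f\|$. Integrating first in
$s_1$, then in $s_2$, and so on, we obtain
\begin{equation}\label{eq:iterated}
  \int_{I^k}\|B(s_1)\cdots B(s_k)f\|\,ds\le\beta^{k-1}\sqrt\tau\,|f|_I
  \le\beta^k\|f\|.
\end{equation}
In particular, the product is defined for almost every $s\in I^k$. The Dyson
series
\[
  Y(I)=1+\sum_{k\ge1}(-i)^k\int_{I^k\cap\{s_1>\cdots>s_k\}}
  B(s_1)\cdots B(s_k)\,ds
\]
therefore converges in norm. It is the propagator across $I$ for
$i\varphi'=B(t)\varphi$. Indeed, Picard iteration is a contraction for the
unknown $B\varphi\in L^1(I)$, so the integral form of the equation has
exactly one solution in that class.

\begin{definition}[Magnus-$p$ method]\label{def:magnus}
For an interval $I$ of length $\tau$, let
\begin{gather}
  \kappa_k(s)=\int_0^1\prod_{j=1}^{k-1}
  \bigl(\mathbf 1_{\{s_j>s_{j+1}\}}-\theta\bigr)\,d\theta,\notag\\
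  \Omega_k(I)=(-i)^k\int_{I^k}\kappa_k(s)\,B(s_1)\cdots B(s_k)\,ds.
  \label{eq:Omega}
\end{gather}
For $p\ge1$, set $\Omega=\sum_{k\ge1}\Omega_k$,
$\Theta=\sum_{k\le p}\Omega_k$ and $R=\Omega-\Theta$. The exact propagator,
the numerical propagator and the error at time $t_m$ are
\[
  Y_m=Y(I_{m-1})\cdots Y(I_0),\quad
  \widetilde Y_m=e^{\Theta(I_{m-1})}\cdots e^{\Theta(I_0)},\quad
  E_m=\|\widetilde Y_m-Y_m\|.
\]
\end{definition}

Formula \eqref{eq:Omega} is the explicit form of the usual Magnus
terms~\cite{MP,Strichartz}. We will also use their commutator form, which is
Dynkin's identity: for $X(s)$ with values in an associative algebra,
\begin{equation}\label{eq:dynkin}
  \int_{I^k}\kappa_k\,X(s_1)\cdots X(s_k)\,ds
  =\frac1k\int_{I^k}\kappa_k\,
  [X(s_1),[X(s_2),\dots,[X(s_{k-1}),X(s_k)]\dots]]\,ds.
\end{equation}
We apply \eqref{eq:dynkin} only to bounded operators and to polynomials
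in $s$.

\begin{lemma}\label{lem:terms}
Let $|I|=\tau$.
\begin{enumerate}[label=\upshape(\alph*)]
\item Each $\Omega_k(I)$ is skew-adjoint with $\|\Omega_k(I)\|\le\beta^k/k$,
and $e^{\Omega(I)}=Y(I)$.
\item For $k\ge2$, we have
$|\langle g,\Omega_k(I)f\rangle|\le k^{-1}\tau\beta^{k-2}|g|_I|f|_I$.
\item For $Q\in\{\Omega(I),\Theta(I)\}$ and $0\le\sigma\le1$,
\[
  \|(e^{\sigma Q}-1)f\|\le\tfrac43\sqrt\tau\,|f|_I,\qquad
  |(e^{\sigma Q}-1)f|_I\le\tfrac43\beta|f|_I\le\tfrac13|f|_I.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|\kappa_k|=\int_0^1\theta^r(1-\theta)^{k-1-r}d\theta\le1/k$ for
some $0\le r<k$, so \eqref{eq:iterated} gives the norm bound. The
substitution $\theta\mapsto1-\theta$ shows that reversing
$(s_1,\dots,s_k)$ multiplies $\kappa_k$ by $(-1)^{k-1}$ almost everywhere.
Hence $\Omega_k^*=-\Omega_k$. Since the Dyson terms of positive degree have
total norm at most $\frac13$, the series
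\[
  \log Y=\sum_{r\ge1}\int_0^1(-\theta)^{r-1}\,d\theta\;(Y-1)^r
\]
may be rearranged by degree in $B$. Two consecutive factors
$B(s_j)B(s_{j+1})$ either come from the same copy of $Y-1$, with weight
$\mathbf 1_{\{s_j>s_{j+1}\}}$, or from different copies, with weight
$-\theta$. The term of degree $k$ is thus $\Omega_k$.

\medskip\noindent
(b) Write the integrand as
$\langle B(s_1)g,B(s_2)\cdots B(s_k)f\rangle$. The first factor has
$L^1$ norm at most $\sqrt\tau|g|_I$. Apply \eqref{eq:iterated} to the second.

\medskip\noindent
(c) Since $Q$ is skew-adjoint, $\|(e^{\sigma Q}-1)f\|\le\|Qf\|$. By
\eqref{eq:iterated}, this is at most $(1-\beta)^{-1}\sqrt\tau|f|_I$. The
second estimate then follows from \eqref{eq:smoothing}.
\end{proof}

\subsection{Global error}

Let $\rho_p$ be the smallest constant such that
\[
  |\langle g,R(I_j)f\rangle|\le\rho_p\,|g|_{I_j}|f|_{I_j}
  \qquad\text{for all } f,g,j.
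\]
Lemma~\ref{lem:terms}(b) gives
\begin{equation}\label{eq:rho}
  \rho_p\le\tfrac23\,\tau\beta^{p-1}.
\end{equation}

\begin{theorem}[Convergence for square-integrable generators]
\label{thm:abstract}
Assume \eqref{eq:smoothing}, and let $\tau\le T_0$ and $p\ge1$.
\begin{enumerate}[label=\upshape(\roman*)]
\item \textbf{Global error.} For $t_m\le T$,
\[
  E_m\le4\Lambda^2\rho_p\Bigl(1+\frac{2T}{T_0}\Bigr)
  \le3\Bigl(1+\frac{2T}{T_0}\Bigr)\bigl(\Lambda\sqrt\tau\bigr)^{p+1}.
\]
\item \textbf{Leading term.} For $t_m\le T_0$,
\[
  \Bigl\|Y_m^*\widetilde Y_m-1+\sum_{j<m}R(I_j)\Bigr\|
  \le12\Lambda^3\rho_p\sqrt{t_m}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that both discrete evolutions inherit \eqref{eq:smoothing}.
Let $Q_j$ denote either $\Omega(I_j)$ or $\Theta(I_j)$, and let
$f_{j+1}=e^{Q_j}f_j$ with $f_0=f$. Suppose $t_m\le T_0$. For a sequence
$(h_j)$ write $\mathcal N(h_j)=(\sum_{j<m}|h_j|_{I_j}^2)^{1/2}$. By
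\eqref{eq:smoothing}, a sequence whose terms are all $0$ or $h$ satisfies
$\mathcal N\le\Lambda\|h\|$. Since $f_j-f=\sum_{r<j}(f_{r+1}-f_r)$,
Lemma~\ref{lem:terms}(c) gives
\begin{equation}\label{eq:increment}
  \mathcal N(f_j-f)\le\Lambda\sum_{r<m}\|f_{r+1}-f_r\|
  \le\tfrac43\Lambda\sqrt{t_m}\;\mathcal N(f_j)\le\tfrac13\mathcal N(f_j).
\end{equation}
Hence $\mathcal N(f_j)\le\frac32\Lambda\|f\|$. Using
Lemma~\ref{lem:terms}(c) again, we get, for $0\le\sigma\le1$,
\begin{equation}\label{eq:discrete}
  \mathcal N(e^{\sigma Q_j}f_j)\le2\Lambda\|f\|,\qquad
  \mathcal N(e^{\sigma Q_j}f_j-f)\le4\Lambda^2\sqrt{t_m}\,\|f\|.
\end{equation}

Next,
$e^{-\Omega}e^{\Theta}-1=-\int_0^1e^{-\sigma\Omega}Re^{\sigma\Theta}d\sigma$.
Telescoping yields, for every $m$,
\begin{equation}\label{eq:telescope}
  \langle g,(Y_m^*\widetilde Y_m-1)f\rangle
  =-\int_0^1\sum_{j<m}\bigl\langle e^{\sigma\Omega(I_j)}Y_jg,\;
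  R(I_j)\,e^{\sigma\Theta(I_j)}\widetilde Y_jf\bigr\rangle\,d\sigma.
\end{equation}

\medskip\noindent
\emph{Part~\textup{(i)}.} Divide the steps into at most $1+2T/T_0$ blocks of
at most $\lfloor T_0/\tau\rfloor$ consecutive steps. Both evolutions are
unitary, so the first estimate in \eqref{eq:discrete} holds on each block. By
the Cauchy--Schwarz inequality, each block contributes at most
$4\Lambda^2\rho_p\|g\|\|f\|$ to \eqref{eq:telescope}. Finally,
$E_m=\|Y_m^*\widetilde Y_m-1\|$, and \eqref{eq:rho} gives the second
inequality.

\medskip\noindent
\emph{Part~\textup{(ii)}.} In \eqref{eq:telescope}, replace the left vector
by $g$ and then the right vector by $f$. By \eqref{eq:discrete}, the total
change is at most
$\rho_p\cdot4\Lambda^2\sqrt{t_m}\,(2\Lambda+\Lambda)\|g\|\|f\|$.
\end{proof}

\section{Multi-body Coulomb Hamiltonians}
\label{sec:coulomb}

\subsection{The potentials}

Let $\bx=(x_1,\dots,x_n)\in\R^{3n}$ and $A=-\Delta+\omega^2|\bx|^2$ with
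$\omega\ge0$. We consider finite sums
\[
  V=\sum_a c_a\,v_a(t,y_a),\qquad c_a\in\R\setminus\{0\},\qquad
  Z=\sum_a|c_a|>0,
\]
where each $y_a$ is either $x_i$ (interaction with a nucleus) or $x_i-x_j$
with $i\ne j$ (pair interaction). We write $y_a=\sum_i(\bu_a)_ix_i$ with
$\bu_a\in\R^n$, so that $1\le|\bu_a|^2\le2$. Two assumptions on the $v_a$
will be used.

\begin{description}[nosep]
\item[\textbf{Assumption~I}] (Coulomb-dominated): each $v_a$ is real and
measurable, and $|v_a(t,y)|\le|y-q_a(t)|^{-1}$ for some measurable path $q_a$.
\item[\textbf{Assumption~II}] (soft or exact Coulomb):
$v_a(t,y)=(|y-q_a|^2+\delta^2)^{-1/2}$ with fixed $q_a\in\R^3$ and
$\delta\ge0$.
\end{description}
Assumption~II is a special case of Assumption~I. The latter also allows
screened and truncated potentials, and it requires no regularity in time.

We apply Section~\ref{sec:abstract} with
\[
  B(t)=e^{itA}Ve^{-itA},\qquad W(t)=e^{itA}w\,e^{-itA},\qquad
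  w^2=Z\sum_a\frac{|c_a|}{|y_a-q_a(t)|^2}.
\]
The Cauchy--Schwarz inequality gives $|V|\le w$.

Suppose that $V$ is independent of time. Hardy's inequality gives
$\|Vf\|\le2Z\|A^{1/2}f\|$, so $H=A+V$ is self-adjoint on the domain of $A$.
For $f$ in this domain, $\varphi=e^{itA}e^{-itH}f$ solves
$i\varphi'=B\varphi$ with $B\varphi$ continuous. Hence
$Y_m=e^{it_mA}e^{-it_mH}$. Also
$\Omega_k(I_j)=e^{it_jA}\Omega_k(I_0)e^{-it_jA}$, and therefore
\begin{equation}\label{eq:autonomous}
  E_m=\Bigl\|\bigl(e^{-i\tau A}e^{\Theta(I_0)}\bigr)^m-e^{-it_mH}\Bigr\|.
\end{equation}
This is the error of qHOP for $p=1$ and of Magnus-2 for $p=2$.

\subsection{Convergence in the operator norm}

\begin{lemma}\label{lem:kato}
There is an absolute constant $C_0$ such that, under Assumption~I,
$|f|_I\le C_0Z\|f\|$ whenever $\omega|I|\le\frac12$.
\end{lemma}

\begin{proof}
First let $n=1$. By Mehler's formula, or by the free kernel if $\omega=0$,
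\[
  \|e^{-i(t-s)A}\|_{L^1\to L^\infty}\le C|t-s|^{-3/2}\qquad(t,s\in I).
\]
This bound and unitarity imply the endpoint Strichartz estimate in Lorentz
spaces, $\|e^{-itA}f\|_{L^2(I;L^{6,2}(\R^3))}\le C\|f\|$;
see~\cite[Theorem~10.1]{KeelTao}. The norm of $|y-q|^{-1}$ in $L^{3,\infty}$
is finite and independent of $q$. H\"older's inequality in Lorentz spaces
then gives
\begin{equation}\label{eq:kato}
  \int_I\bigl\||y-q(t)|^{-1}e^{-itA}f\bigr\|^2dt\le C_0^2\|f\|^2.
\end{equation}
For general $n$, an orthogonal change of the variables $(x_1,\dots,x_n)$
preserves $A$ and turns $y_a$ into $|\bu_a|x_1$. The part of $e^{-itA}$ that
acts on $x_2,\dots,x_n$ is unitary and commutes with the weight. Since
$|\bu_a|\ge1$, Fubini's theorem gives \eqref{eq:kato} with $y=y_a$. Multiply
by $Z|c_a|$ and sum over $a$.
\end{proof}

From now on, $\Lambda=C_0Z$ and $T_0=\min\{(4\Lambda)^{-2},(2\omega)^{-1}\}$.
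We fix an absolute constant $c_0>0$ such that $(Z^2+\omega)\tau\le c_0$
implies $\tau\le T_0$. Lemma~\ref{lem:terms} and
Theorem~\ref{thm:abstract}(i) now give the following result.

\begin{theorem}[Convergence for Coulomb potentials]\label{thm:coulomb}
Under Assumption~I, let $(Z^2+\omega)\tau\le c_0$. Then the Magnus series
converges in norm on every step, and for all $p\ge1$ and $t_m\le T$,
\begin{equation}\label{eq:coulomb}
  E_m\le C\bigl(1+(Z^2+\omega)T\bigr)\bigl(C_0Z\sqrt\tau\bigr)^{p+1},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

\begin{remark}[Number of steps]
We have $C_0Z\sqrt\tau\le\frac14$, and the constants do not depend on $p$.
Accuracy $\varepsilon$ is therefore reached with $m=O(1+(Z^2+\omega)T)$ steps
and $p=O(1+\log(m/\varepsilon))$ terms. Neither number depends on how the
singularity is regularized.
\end{remark}

\subsection{Galerkin discretizations}

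Let $\Pi$ be an orthogonal projection of finite rank that commutes with $A$.
The Galerkin system has the generator $B_\Pi(t)=\Pi B(t)\Pi$ on the range of
$\Pi$. In the next result, $E_m$ compares the Magnus method for $B_\Pi$ with
the exact propagator of $B_\Pi$.

\begin{corollary}[Dependence on the basis size]\label{cor:galerkin}
\begin{enumerate}[label=\upshape(\roman*)]
\item \textbf{Hermite functions.} Let $\omega>0$, and let $\Pi$ project onto
the span of finitely many tensor-product Hermite eigenfunctions of $A$. Under
Assumption~I, Theorem~\ref{thm:coulomb} holds with the same constants.
\item \textbf{Plane waves.} Replace $\R^3$ by $(\R/2\pi\mathbb Z)^3$, let
$A=-\Delta$, and assume that the $v_a$ are real and measurable with
$|v_a(t,y)|\le1/\operatorname{dist}(y,q_a)$ for fixed $q_a$. Let $\Pi$
project onto the plane waves whose wave numbers lie in $[-K,K]^{3n}$,
$K\ge1$. For every $\epsilon>0$, Theorem~\ref{thm:coulomb} holds with $Z$
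replaced by $C_\epsilon K^\epsilon Z$ and $\omega$ replaced by $1$.
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:abstract} with $W=B_\Pi$. On the range of $\Pi$ we
have $\|B_\Pi f\|\le\|Bf\|$, so (i) follows from Lemma~\ref{lem:kato}.

For (ii), choose a periodic function $\phi\ge\operatorname{dist}(y,0)^{-2}$
of the form $\chi(y)|y|^{-2}+C$ with a smooth cutoff $\chi$. Its Fourier
coefficients satisfy $|\hat\phi(\xi)|\le C(1+|\xi|)^{-1}$. It suffices to
show, for $f$ in the range of $\Pi$, that
\[
  \int_0^{2\pi}\langle e^{-itA}f,\phi(y_a-q_a)e^{-itA}f\rangle\,dt
  \le C_\epsilon K^{2\epsilon}\|f\|^2.
\]
The eigenvalues of $A$ are integers, so the integral keeps only the matrix
entries between plane waves of equal energy. Let $\eta=\eta_i$ if $y_a=x_i$
and $\eta=\eta_i-\eta_j$ if $y_a=x_i-x_j$, where $\eta_i\in\mathbb Z^3$ is the
wave number of particle $i$. The factor $e^{i\xi\cdot y_a}$ conserves energy
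exactly when
\[
  \bigl|\eta+|\bu_a|^2\xi\bigr|=|\eta|.
\]
For each value of the first component $\xi_1$, this equation has at most
$C_\epsilon K^\epsilon$ solutions, by the divisor bound for representations
of an integer as a sum of two squares. Only $|\xi_1|\le2K$ can occur. Each
row of the resulting Hermitian matrix thus has absolute sum at most
$C_\epsilon K^\epsilon\log(2K)$, and Schur's test applies.
\end{proof}

\section{Superconvergence for the soft Coulomb potential}
\label{sec:soft}

When $\tau\le\delta^2$, the commutators in \eqref{eq:dynkin} are much smaller
than the individual products. Estimating them in the operator norm and
summing over the steps would give the error $\tau^{2p}\delta^{-3p-1}$. The
next lemma keeps a weight on both sides, which saves a factor $\delta^2$.

\begin{lemma}\label{lem:commutator}
Under Assumption~II, let $|I|=\tau\le\min\{\delta^2,T_0\}$ and $k\ge2$. Then
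\[
  |\langle g,\Omega_k(I)f\rangle|
  \le C_k\,Z^{k-2}\,\tau^{2k-2}\delta^{4-3k}\,|g|_I|f|_I,
\]
where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Let $v(y)=(|y|^2+\delta^2)^{-1/2}$. We use three properties of $v$. First,
$|\nabla^rv|\le C_rv^{r+1}\le C_r\delta^{1-r}v^2$ for $r\ge1$. Second, since
$1/v$ is $1$-Lipschitz and at least $\delta$,
\begin{equation}\label{eq:peetre}
  v(y+h)\le(1+|h|/\delta)\,v(y).
\end{equation}
Third,
$v=\pi^{-1/2}\int_0^\infty\sigma^{-1/2}e^{-\sigma(\delta^2+|y|^2)}d\sigma$ is
a mixture of Gaussians. Hence $v(y)=\int e^{i\xi\cdot y}d\nu(\xi)$ for a
positive measure $\nu$ with $\int|\xi|^rd\nu=C_r\delta^{-1-r}$ for all
$r\ge0$.

\medskip\noindent
\emph{Step 1: An exact formula for the commutator.} Fix times $s_j\in I$ and
indices $a_j$, and set $X_j=e^{is_jA}(y_{a_j}-q_{a_j})e^{-is_jA}$. We have
\begin{equation}\label{eq:heisenberg}
  e^{isA}\bx e^{-isA}=\cos(2\omega s)\,\bx
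  +\frac{\sin(2\omega s)}{\omega}(-i\nabla),
\end{equation}
with the usual limit at $\omega=0$. The commutator of a component of $X_j$
with a component of $X_r$ is therefore a scalar. It is zero for different
components, and its modulus is at most $4\tau$ for equal components. Let
$G_j=e^{i\xi_j\cdot X_j}$. The Weyl relations give, for $j\ge2$ and bounded
$\phi$,
\[
  \phi(X_1)G_j=G_j\,\phi(X_1+h_j),\qquad
  G_{j-1}\cdots G_2\,G_j=e^{i\theta_j}G_j\,G_{j-1}\cdots G_2,
\]
where $\theta_2=0$, $|h_j|\le4\tau|\xi_j|$ and
$|\theta_j|\le4\tau|\xi_j|\sum_{2\le r<j}|\xi_r|$. Let $\mathcal T_h$ denote
translation by $h$. By induction on $k$,
\begin{gather}
  [v(X_k),\dots,[v(X_2),v(X_1)]\dots]
  =\int G_k\cdots G_2\,\phi_k(X_1)\,d\nu(\xi_2)\cdots d\nu(\xi_k),
  \label{eq:nested}\\
  \phi_k=\prod_{j=2}^k\bigl(1-e^{i\theta_j}\mathcal T_{h_j}\bigr)v.\notag
\end{gather}

\medskip\noindent
\emph{Step 2: A weighted bound.} Put $\Xi=1+\delta\sum_{j\ge2}|\xi_j|$. Then
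\[
  |\theta_j|\le\frac{4\tau}{\delta^2}\,\Xi^2,\qquad
  \sum_j|h_j|\le\frac{4\tau}{\delta}\,\Xi\le4\delta\,\Xi.
\]
In each factor of $\phi_k$ we use
\[
  1-e^{i\theta}\mathcal T_h=-\int_0^1e^{i\sigma\theta}\mathcal T_{\sigma h}
  \,(i\theta+h\cdot\nabla)\,d\sigma.
\]
Since $\theta_2=0$, at least one derivative falls on $v$. The derivative
bounds and \eqref{eq:peetre} then give
\[
  |\phi_k|\le C_k\,(\tau/\delta^2)^{k-1}\,\Xi^{2k}\,\delta\,v^2.
\]
Conjugation by $G_k\cdots G_2$ shifts $X_1$ by at most $4\delta\Xi$, so
\eqref{eq:peetre} also gives
\[
  \|v(X_1)(G_k\cdots G_2)^*g\|\le5\,\Xi\,\|v(X_1)g\|.
\]
The integral of $\Xi^{2k+1}$ over $\xi_2,\dots,\xi_k$ is $C_k\delta^{1-k}$.
Hence the matrix element of \eqref{eq:nested} between $g$ and $f$ is at most
\[
  C_k\,\tau^{k-1}\delta^{4-3k}\,\|v(X_1)g\|\,\|v(X_1)f\|.
\]

\medskip\noindent
\emph{Step 3: Summation.} Multiply by $\prod_j|c_{a_j}|$ and sum over the
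indices. The indices $a_2,\dots,a_k$ give $Z^{k-1}$. By the Cauchy--Schwarz
inequality and the definition of $w$,
\[
  \sum_{a_1}|c_{a_1}|\,\|v(X_1)g\|\,\|v(X_1)f\|
  \le Z^{-1}\|W(s_1)g\|\,\|W(s_1)f\|.
\]
Now use \eqref{eq:dynkin}, with the times relabeled in reverse order. The
integrals in $s_2,\dots,s_k$ give $\tau^{k-1}$, and the integral in $s_1$
gives at most $|g|_I|f|_I$.
\end{proof}

\begin{theorem}[Error as a function of $\tau$ and $\delta$]\label{thm:soft}
Under Assumption~II, let $(Z^2+\omega)\tau\le c_0$ and
$\ell=\sqrt\tau+\min\{\delta,1/Z\}$. Then
\begin{equation}\label{eq:rho_soft}
  \rho_p\le C_p\,Z^{p-1}\tau^{2p}\ell^{1-3p},
\end{equation}
and for $t_m\le T$,
\[
  E_m\le C_p\bigl(1+(Z^2+\omega)T\bigr)\,Z^{p+1}\,
  \frac{\tau^{2p}}{\ell^{3p-1}},
\]
where $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:abstract}(i), it suffices to prove \eqref{eq:rho_soft}.
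Let $d=\min\{\delta,1/Z\}$. If $d\le\sqrt\tau$, then $\ell\le2\sqrt\tau$, and
\eqref{eq:rho_soft} follows from \eqref{eq:rho}.

Suppose that $d>\sqrt\tau$, so that $\ell\le2d$. For $p<k<4p$ we use
Lemma~\ref{lem:commutator}. Its coefficient is at most
\[
  C_k\,Z^{p-1}\tau^{2p}d^{1-3p}\,\bigl(Z\tau^2/d^3\bigr)^{k-p-1},
\]
and $Z\tau^2/d^3\le Zd\le1$. For $k\ge4p$ we use Lemma~\ref{lem:terms}(b).
These coefficients sum to at most
\[
  \tau\beta^{4p-2}=(C_0Z)^{4p-2}\tau^{2p}
  \le C_0^{4p-2}Z^{p-1}\tau^{2p}d^{1-3p}.
\]
Adding the two contributions proves \eqref{eq:rho_soft}.
\end{proof}

\section{Sharpness of the error bound}
\label{sec:lower}

In this section, Assumption~II holds with all $q_a=0$, and no two of the
vectors $\bu_a$ are proportional. This covers atoms, ions, and trapped
particles with pair interactions. We write $V^\delta$ for the potential and
$\mathcal O=\{\bx:y_a\ne0\text{ for all }a\}$ for the set of configurations
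without collisions.

\begin{theorem}[Matching lower bound]\label{thm:lower}
In the setting of this section, suppose that either $p\le2$, or $n\ge p+2$
and all pairs of particles interact. There are $c,\ell_0>0$, depending only
on $p$, $\omega$ and the interactions $(c_a,\bu_a)$, with the following
property. If $\ell=\delta+\sqrt\tau\le\ell_0$, then every interval
$[T-2\ell^2,T]$ with $T\ge2\ell^2$ contains a time $t_m$ at which
\[
  E_m\ge c\,\frac{\tau^{2p}}{\ell^{3p-1}}.
\]
In particular, for $\delta=0$ and fixed $T>0$, the global error
$\max_{t_m\le T}E_m$ has order exactly $(p+1)/2$.
\end{theorem}

We first find the leading part of the first omitted term $\Omega_k$,
$k=p+1$, and then show that it does not vanish.

\subsection{The leading part of a Magnus term}

Let $\{F,G\}=\nabla_\xi F\cdot\nabla_{\bx}G-\nabla_{\bx}F\cdot\nabla_\xi G$
and $b_s(\bx,\xi)=V(\bx+2s\xi)$. For a smooth function $V$ on an open set in
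any dimension, define
\begin{equation}\label{eq:Pk}
  P_k[V](\bx)=\frac{(-1)^{k-1}}{k}\int_{[0,1]^k}\kappa_k(s)\,
  \{b_{s_1},\dots,\{b_{s_{k-1}},b_{s_k}\}\dots\}(\bx,0)\,ds.
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $k\ge2$ and $0\le\omega\le1$. As $\tau\to0$,
\[
  \Omega_k([0,\tau])\,g=-i\,\tau^{2k-1}P_k[V^\delta]\,g+O(\tau^{2k})
  \quad\text{in }L^2,
\]
uniformly in $\omega$, in each of the following cases:
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item $g\in C_c^\infty(\mathcal O)$ is fixed, uniformly in $\delta\in[0,1]$;
\item $\delta=1$, uniformly for $g$ in a bounded subset of the Schwartz space.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases, $A$ and $V^\delta$ map bounded sets of the relevant test
functions to bounded sets, uniformly in the parameters. Let
\[
  D_r=\frac{i^r}{r!}\operatorname{ad}_A^r(V^\delta),\qquad
  D(s)=\sum_{r<2k}s^rD_r.
\]
Expand $e^{-isA}g$ in $s$ up to degree $2k-1$. The remainder $h$ satisfies
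\[
  \|V^\delta h\|\le2Z\|A^{1/2}h\|\le2Zs^{2k}\|A^{2k+1/2}g\|.
\]
Each $V^\delta A^rg$ is again a test function, so we may also expand
$e^{isA}$. This gives $B(s)g=D(s)g+O(s^{2k})$ in $L^2$.

In \eqref{eq:Omega}, replace the factors $B(s_j)$ by $D(s_j)$ one at a time,
starting from the right. Each difference $B(s_j)-D(s_j)$ acts on a test
function, and the factors to its left are controlled by \eqref{eq:iterated}.
The total error is $O(\tau^{2k})$.

Now apply \eqref{eq:dynkin} to $D(s)$. The differential operator $D_r$ has
order at most $r$, with symbol $(2\xi\cdot\nabla)^rV^\delta/r!$ in that
order. This symbol is the coefficient of $s^r$ in $b_s$. A nested commutator
of $D_{r_1},\dots,D_{r_k}$ has order at most $\sum r_j-(k-1)$. It vanishes if
$\sum r_j<k-1$, and it contributes $O(\tau^{2k})$ if $\sum r_j\ge k$. If
$\sum r_j=k-1$, it is multiplication by $(-i)^{k-1}$ times the nested Poisson
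bracket of the symbols. These are exactly the terms that remain in
\eqref{eq:Pk} at $\xi=0$.
\end{proof}

\begin{lemma}\label{lem:nonzero}
Under the hypotheses of Theorem~\ref{thm:lower}, with $k=p+1$, neither
$P_k[V^0]$ nor $P_k[V^1]$ is identically zero.
\end{lemma}

\begin{proof}
\emph{Step 1: Trees.} We have
$\{b_s,b_{s'}\}=2(s-s')\nabla V(\bx+2s\xi)\cdot\nabla V(\bx+2s'\xi)$. By the
product rule, each further bracket joins a new copy of $V$ to one of the
earlier copies through a pair of contracted derivatives. Thus $P_k[V]$ is a
linear combination of contractions indexed by the trees with $k$ vertices.
The coefficients depend neither on $V$ nor on the dimension. Separating the
path from the other trees,
\begin{equation}\label{eq:trees}
  P_k[V]=\gamma_k\,\nabla V^T(\nabla^2V)^{k-2}\nabla V
  +(\text{trees with a vertex of degree}\ge3).
\end{equation}

\medskip\noindent
\emph{Step 2: $\gamma_k\ne0$.} Take $V=x^2/2$ in one dimension, so that
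$P_k[V]=\gamma_kx^2$. Identify a quadratic form $\frac12z^TSz$ in
$z=(x,\xi)^T$ with its symmetric matrix $S$. The Poisson bracket becomes
\[
  SJS'-S'JS,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\]
which is the commutator for the associative product $SJS'$. The form $b_s$
corresponds to $e(s)e(s)^T$ with $e(s)=(1,2s)^T$, and
$e(s)^TJe(s')=2(s-s')$. We apply \eqref{eq:dynkin} in this algebra and take
the $(1,1)$ entry:
\[
  \gamma_k=(-1)^{k-1}2^{k-2}\int_{[0,1]^k}\int_0^1\prod_{j=1}^{k-1}
  \bigl(\mathbf 1_{\{s_j>s_{j+1}\}}-\theta\bigr)(s_j-s_{j+1})\,d\theta\,ds.
\]
Every factor of the product is positive almost everywhere, so $\gamma_k\ne0$.
For example, $\gamma_2=-\frac16$.

\medskip\noindent
\emph{Step 3: $p\le2$.} All trees with at most three vertices are paths. Fix
$a$, and approach a point at which $y_a$ vanishes and no other $y_{a'}$ does.
The most singular term of $P_k[V^0]$ is
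\[
  \gamma_k\,c_a^k\,|\bu_a|^{2k-2}\,2^{k-2}\,|y_a|^{2-3k},
\]
so $P_k[V^0]\not\equiv0$.

\medskip\noindent
\emph{Step 4: $n\ge p+2$.} Every derivative of $v(y)=|y|^{-1}$ is $|y|$ times
a rational function. Hence
\[
  P_k[V^0]=\sum_{\mathcal S}F_{\mathcal S}\prod_{a\in\mathcal S}|y_a|,
\]
where each $F_{\mathcal S}$ is rational and collects the terms in which
$\mathcal S$ is the set of interactions occurring an odd number of times. The
polynomials $|y_a|^2$ are irreducible, and no two are proportional. The
products $\prod_{a\in\mathcal S}|y_a|$ are therefore linearly independent
over the rational functions, and it suffices to find one
$F_{\mathcal S}\ne0$.

Let $\mathcal S$ be the chain $y_j=x_j-x_{j+1}$, $1\le j\le k$. Since a tree
has only $k$ vertices, each member of $\mathcal S$ must occur exactly once.
An edge between $y_j$ and $y_r$, $j\ne r$, carries the factor
$\bu_j\cdot\bu_r$. This factor is $-1$ if $|j-r|=1$ and $0$ otherwise. Only
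the path contributes, in its two orientations, and the term belonging to
$\mathcal S$ is
\[
  2\gamma_k(-1)^{k-1}c_1\cdots c_k\,
  \nabla v(y_1)^T\,\nabla^2v(y_2)\cdots\nabla^2v(y_{k-1})\,\nabla v(y_k).
\]
When all $y_j$ equal the same unit vector, the matrix product equals
$2^{k-2}$. Thus $F_{\mathcal S}\ne0$.

\medskip\noindent
\emph{Step 5: $\delta=1$.} On $\mathcal O$ we have
$\delta^{2-3k}P_k[V^1](\bx/\delta)=P_k[V^\delta](\bx)\to P_k[V^0](\bx)$ as
$\delta\to0$. Hence $P_k[V^1]\not\equiv0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $k=p+1$, $\varepsilon=\tau^{2p}\ell^{1-3p}$ and
$S_m=\sum_{j<m}\Omega_k(I_j)$. We take $\ell_0$ small enough that
Theorem~\ref{thm:soft} applies with the same $\ell$, and that
$\ell_0^2\le T_0$. Constants below may depend on the system and on $p$.

The dilation $\bx=\lambda\bx'$ shows that the operator $S_m$ for the
parameters $(\tau,\delta,\omega)$ is unitarily equivalent to $\lambda^k$
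times the operator $S_m$ for
\[
  (\tau',\delta',\omega')=(\tau/\lambda^2,\ \delta/\lambda,\ \lambda^2\omega).
\]
We will use $\lambda\le C\ell$, so $\omega'\le1$ when $\ell_0$ is small. We
claim that there is $m\ge1$ with
\begin{equation}\label{eq:claim}
  t_m\le\ell^2,\qquad\|S_m\|\ge c\,\varepsilon.
\end{equation}

\medskip\noindent
\emph{Case 1: $\tau\le\tau_*\delta^2$}, where the constant $\tau_*$ is chosen
below. Take $\lambda=\delta$, so that $\delta'=1$, and work with the rescaled
operators. By Lemma~\ref{lem:nonzero}, there is a unit vector
$f\in C_c^\infty$ with $\mu=\langle f,P_k[V^1]f\rangle\ne0$. By
\eqref{eq:heisenberg} and the corresponding formula for $-i\nabla$, the
functions $f_t=e^{-itA}f$, $0\le t\le1$, form a bounded subset of the
Schwartz space, uniformly in $\omega'\le1$. Also $\|f_t-f\|\le Ct$, and
$P_k[V^1]$ is bounded. Hence there is $t_*\in(0,1]$ such that
\[
  |\langle f_t,P_k[V^1]f_t\rangle-\mu|\le|\mu|/4\qquad(0\le t\le t_*).
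\]
Let $m=\lfloor t_*/\tau'\rfloor$, and choose $\tau_*\le t_*$ small. By
Lemma~\ref{lem:taylor}(b),
\[
  |\langle f,S_mf\rangle|
  \ge m\,(\tau')^{2k-1}\bigl(\tfrac34|\mu|-C\tau'\bigr)
  \ge\tfrac14t_*|\mu|\,(\tau')^{2p}.
\]
In the original variables, $t_m\le\delta^2$ and
$\|S_m\|\ge c\,\delta^{p+1}(\tau/\delta^2)^{2p}\ge c\,\varepsilon$.

\medskip\noindent
\emph{Case 2: $\tau>\tau_*\delta^2$.} Take $m=1$ and $\lambda=M\sqrt\tau$
with a large constant $M$. Then $\tau'=M^{-2}$ and
$\delta'\le(M\sqrt{\tau_*})^{-1}$. Choose a unit vector
$f\in C_c^\infty(\mathcal O)$ with $P_k[V^0]f\ne0$. As $\delta'\to0$, we have
$P_k[V^{\delta'}]f\to P_k[V^0]f$. For $M$ large and fixed,
Lemma~\ref{lem:taylor}(a) therefore gives
\[
  \|S_1f\|\ge\tfrac12(\tau')^{2k-1}\|P_k[V^0]f\|.
\]
In the original variables, $\|S_1\|\ge c\,\tau^{k/2}\ge c\,\varepsilon$,
because $\ell\ge\sqrt\tau$. This proves \eqref{eq:claim}.

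\medskip\noindent
\emph{From $S_m$ to the error.} The operator $R(I_j)-\Omega_k(I_j)$ is the
remainder after $p+1$ terms. By \eqref{eq:smoothing}, \eqref{eq:rho_soft} and
$\tau^2\le\ell^4$,
\[
  \Bigl\|\sum_{j<m}R(I_j)-S_m\Bigr\|\le\Lambda^2\rho_{p+1}
  \le C\,\frac{\tau^2}{\ell^3}\,\varepsilon\le C\ell\varepsilon.
\]
The error in Theorem~\ref{thm:abstract}(ii) is also at most
$C\ell\varepsilon$, since $t_m\le\ell^2$. Therefore
$E_m\ge(c-C\ell)\varepsilon\ge c\varepsilon/2$ if $\ell_0$ is small.

Finally, let $N=\lfloor T/\tau\rfloor\ge m$. Write $U=e^{-i\tau H}$ and
$\widetilde U=e^{-i\tau A}e^{\Theta(I_0)}$. The identity
\[
  \widetilde U^N-U^N=\widetilde U^{N-m}(\widetilde U^m-U^m)
  +(\widetilde U^{N-m}-U^{N-m})U^m
\]
and \eqref{eq:autonomous} give $E_m\le E_N+E_{N-m}$. Both $t_N$ and $t_{N-m}$
lie in $[T-2\ell^2,T]$, and the error at one of them is at least
$c\varepsilon/4$. Together with Theorem~\ref{thm:coulomb}, this also gives
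the exact order for $\delta=0$. \hfill$\square$

\begin{remark}[Interpreting numerical tests]
For the systems in Theorem~\ref{thm:lower} and small $\delta,\tau$, the
global errors are comparable to
\[
  \frac{\tau^2}{\delta^2+\tau}\quad\text{(qHOP)},\qquad
  \frac{\tau^4}{(\delta^2+\tau)^{5/2}}\quad\text{(Magnus-2)}.
\]
The orders $2$ and $4$ thus require $\tau\lesssim\delta^2$. The
six-dimensional tests in~\cite{LZ} have $\delta^2=10^{-4}$ and
$\tau\ge5\times10^{-3}$, which is outside this range. Those tests use a
product formula, a fixed grid and a single state, so they do not conflict
with Theorem~\ref{thm:lower}. The theorem shows, however, that such rates
cannot hold for the Magnus methods in the operator norm uniformly in
$\delta$.
\end{remark}

\section{Concluding remarks}
\label{sec:conclusion}

We proved that interaction-picture Magnus methods with exact time integrals
converge in the operator norm for multi-body Coulomb Hamiltonians in three
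dimensions, with order $(p+1)/2$ and constants polynomial in the number of
particles (Theorem~\ref{thm:coulomb}). For the soft Coulomb potential, the
single expression \eqref{eq:law} connects this order with superconvergence
(Theorem~\ref{thm:soft}), and it is sharp for the systems in
Theorem~\ref{thm:lower}.

Some cases remain open. Our lower bound does not cover $p\ge3$ with fewer
than $p+2$ particles, or several nuclei. The upper bounds do not cover
particles in two dimensions, where $1/|y|$ is not locally square integrable,
or spectral element grids. For a given discretization,
Theorem~\ref{thm:abstract} reduces an error bound of order $(p+1)/2$ to the
single estimate \eqref{eq:smoothing}.

\end{document}
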